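# Parseval Filterbanks with Exactly Gaussian Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Is a randomly initialized convnet ill-conditioned because its filters are Gaussian, or because they are independent? We keep the exact Gaussian law of each of the $J$ filters of length $T$ and optimize their joint law. We show that $J=O(\log T)$ filters suffice to form an exact Parseval frame, for all signal lengths at once, with failure probability exponentially small in $J$. Both the number of filters and the exponent are optimal up to constant factors. When $J/\log T\to\gamma$, we prove that the best achievable condition number tends to $\max(1,1/\gamma)$. Thus dependence cannot remove the logarithmic scaling law, but it removes the instability above the sharp threshold $J=\log T$.

## I. Introduction

The first layer of a convnet for raw audio is a filterbank $\Phi$, which convolves a signal $x\in\mathbb R^N$ with filters $w_1,\dots,w_J$ of length $T\le N$. Its stability is measured by the best constants in $A\|x\|^2\le\|\Phi x\|^2\le B\|x\|^2$ and by the condition number $\kappa=B/A$. It is *tight* if $A=B$ and *Parseval* if $A=B=1$.

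Haider, Lostanlen, Ehler and Balazs [1] studied independent Gaussian filters. They found that the variance of $\|\Phi x\|^2$ reaches $2/J$ for strongly autocorrelated unit signals, and they proposed the scaling law $J\propto\log T$ for keeping $\kappa$ constant. For $J=1$ and $T=N$, the limit law of $\kappa$ is known [2]. Stability can be enforced by orthogonal initialization [3] or paraunitary parametrization [4], and promoted by optimization [5]. These methods do not aim to preserve the law of the filters.

We ask how far the results of [1] can be improved *without changing the law of any filter*. This requirement preserves the expectation of every statistic $\sum_j f(w_j)$, including the kernel that the layer induces after a pointwise nonlinearity. For dense layers, the same principle underlies orthogonal random features and coupled Monte Carlo sampling [6], [7].

Existing ideas give two partial answers. First, multiplying one Gaussian filter entrywise by the rows of a Hadamard matrix gives a tight filterbank, in the manner of complementary sequences [8]. This needs $J\ge T$. Second, if $N=T$, the frequencies decouple and the scalar theory of complete mixability [9] applies (Section II-B). Audio signals are much longer than the filters, however, so a whole trigonometric polynomial must be made constant. To our knowledge, this case has not been treated.

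Section II proves a lower bound for all joint laws. Section III constructs Parseval filterbanks from $O(\log T)$ Gaussian filters. Section IV attains the lower bound on $\kappa$, including its constant. We use standard facts on Gaussian processes and nets [10] and on continuous martingales [11].

## II. FIR Filterbanks with Coupled Gaussian Filters

A *coupled Gaussian filterbank* is a random filterbank in which each filter has law $\mathcal N(0,(JT)^{-1}I)$. The joint law is arbitrary. Convolution is circular and logarithms are natural.

Let $W\in\mathbb R^{J\times T}$ have rows $\sqrt{JT}\,w_j$, so that each row is standard Gaussian. Put
$$
e_\theta=T^{-1/2}(e^{-it\theta})_{0\le t<T},\qquad S_W(\theta)=J^{-1}\|We_\theta\|^2=\sum_{j=1}^J|\hat w_j(\theta)|^2 .
$$
The Fourier transform diagonalizes $\Phi^\top\Phi$. Hence $A$ and $B$ are the minimum and maximum of $S_W$ on the grid $2\pi\mathbb Z/N$. If $S_W\equiv1$, then $\Phi$ is Parseval for every $N\ge T$.

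### A. A lower bound for every coupling

**Proposition II.1.** *Fix $\varepsilon>0$. Uniformly in $J$, in $N\ge T$, and over all coupled Gaussian filterbanks,*
$$
\mathbb P\Big[\kappa\ge(1-\varepsilon)\frac{\log T}{J}\Big]\to1\qquad(T\to\infty).
$$
*Moreover, $\mathbb P[B>1]\ge\mathbb P[\xi^2>J]=e^{-J/2-O(\log 2J)}$, where $\xi\sim\mathcal N(0,1)$.*

The obstruction is the spectral peak of a single filter, a phenomenon that goes back to Salem and Zygmund [12].

*Proof.* The mean of $S_W$ on the grid is $\|W\|_F^2/(JT)$. It has expectation one and, by convexity, variance at most $2/T$. Thus $A\le1+o(1)$ with probability tending to one.

For large $T$, choose at least $T/\log T$ grid points in $[\pi/4,3\pi/4]$ with mutual distances at least $(\log T)/T$. On these points, let $X_\theta=\operatorname{Re}(We_\theta)[1]$. The bound
$$
\Big|\frac1T\sum_{t=0}^{T-1}e^{itu}\Big|\le\frac1{T|\sin(u/2)|}\tag{1}
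$$
shows that the $X_\theta$ have variances $\frac12+O(1/T)$ and covariances $O(1/\log T)$. Sudakov–Fernique comparison with independent variables gives $\mathbb E\max X_\theta\ge(1-o(1))\sqrt{\log T}$. By the Gaussian Poincaré inequality, the maximum has variance at most one. Since $JB\ge\max X_\theta^2$, the first claim follows. The second follows from $JB\ge(We_0)[1]^2$. ∎

### B. Full-length filters

Wang and Wang [9] proved the following. If a law has a nonincreasing density on $[a,b]$ and mean at least $a+(b-a)/J$, then $J$ copies of it can be coupled to have a constant sum.

For $N=T$, the squared Fourier moduli of a row at the frequencies in $[0,\pi]$ are independent. They are standard exponential, except for at most two $\chi^2(1)$ variables. Take $b=J-1$ and $a<1$ with $ae^{-a}=be^{-b}$. Conditioned on $[a,b]$, both laws have mean one and meet the criterion for large $J$. The discarded masses are $O(Je^{-J})$ and $o(1)$, respectively. Coupling each frequency separately therefore gives a Parseval frame for $\mathbb R^T$ with probability tending to one, provided that $TJe^{-J}\to0$.

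This argument does not control $S_W$ between the $T$ grid points. The next two sections do.

## III. Brownian Couplings and Parseval Frames

**Theorem III.1.** *There are absolute constants $C,c>0$ such that, for all $T\ge2$ and $J\ge C\log T$, some coupled Gaussian filterbank satisfies*
$$
\mathbb P\big[A=B=1\text{ for every }N\ge T\big]\ge1-e^{-cJ}.
$$

By Proposition II.1, only the constants $C$ and $c$ can be improved.

We let each filter perform a standard Brownian motion, and we correlate the motions so that the noise in $S_W$ cancels. Walks orthogonal to constraints are familiar from discrepancy theory [13], and adaptive correlations from coupling theory [14]. The main task here is to show that all $T$ constraints can be kept with only $O(\log T)$ filters.

### A. From step functions to Toeplitz constraints

Let $n_0=1$ and $n_{i+1}=n_i+\max(1,\lfloor n_i/4\rfloor)$. For every $n_i<T$, cut $\{0,\dots,T-1\}$ after its first $n_i$ points and before its last $n_i$ points. Since $n_{i+1}\ge\frac98n_i$, this gives $d=O(\log T)$ intervals, which we call *cells*.

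Let $\mathcal E\subset\mathbb C^T$ be the space of vectors that are constant on each cell. Let $\mathcal U$ consist of the vectors $(\psi[t]e^{-it\theta})_t$ with $\psi\in\mathcal E$, $\|\psi\|=1$ and $\theta\in\mathbb R$. Define
$$
\rho(W)=\max_{\phi\in\mathcal U}\ \max\Big\{\big|J^{-1}\|W\phi\|^2-1\big|,\ J^{-1}\|W\phi\|_\infty^2\Big\}.
$$
This function is continuous. Its sublevel sets are compact, because $e_\theta\in\mathcal U$ implies $\|W\|_F^2\le(1+\rho(W))JT$.

**Lemma III.2.** *Let $\rho(W)\le1/100$, and let $F$ be a real symmetric $T\times T$ Toeplitz matrix. Then $\|WF\|_F^2\ge J\|F\|_F^2/9$, and each row of $WF$ has squared norm at most $\|WF\|_F^2/8$.*

*Proof.* Write $F=(f_{t-t'})$. For $|k|<T$, let $I_k=\{t:0\le t<T,\ 0\le t+k<T\}$. Then $\|F\|_F^2=\sum_kf_k^2|I_k|$.

Let $U=(U_k)$ be any family of unions of cells. For $v\in\mathbb R^T$, extended by zero, define $F^Uv\in\ell^2(\mathbb Z)$ by
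$$
(F^Uv)[t]=\sum_kf_k\,(\mathbf 1_{U_k}v)[t-k].
$$
Its Fourier transform at $\theta$ is $v^\top\phi_\theta$, where
$$
\phi_\theta[t]=e^{-it\theta}\sum_kf_ke^{-ik\theta}\mathbf 1_{U_k}[t].
$$
Each $\phi_\theta$ is a multiple of a vector in $\mathcal U$. The mean of $\|\phi_\theta\|^2$ over $\theta$ is $Q(U)=\sum_kf_k^2|U_k|$. By Parseval's identity, the rows $W_j$ of $W$ satisfy
$$
\|F^UW_j\|^2\le0.01\,JQ(U),\qquad 0.99\,JQ(U)\le\sum_j\|F^UW_j\|^2\le1.01\,JQ(U).\tag{2}
$$

Now let $U_k$ be the union of the cells contained in $I_k$. As $I_k$ is an initial or final segment, at most one further cell meets it. Call that cell $U_k'$, and set $U'_k=\emptyset$ if there is none. If it exists, then $n_i<|I_k|<n_{i+1}$ for some $i$, and so $|U'_k|\le n_{i+1}-n_i\le|I_k|/4$. Consequently,
$$
Q(U)\ge\tfrac34\|F\|_F^2,\qquad Q(U')\le\tfrac14\|F\|_F^2,\qquad Q(U\cup U')\le\tfrac54\|F\|_F^2 .
$$
Let $\chi$ be the indicator of $\{0,\dots,T-1\}$. A tap shifted by $k$ stays in this set exactly when it belongs to $I_k$. Hence
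$$
Fv=\chi F^{U\cup U'}v=F^Uv+\chi F^{U'}v .
$$
The last expression and (2) give
$$
\|WF\|_F\ge\Big(\sqrt{0.99\cdot\tfrac34}-\sqrt{1.01\cdot\tfrac14}\Big)\sqrt J\,\|F\|_F\ge\tfrac13\sqrt J\,\|F\|_F .
$$
The middle expression gives $\|FW_j\|^2\le J\|F\|_F^2/80\le\|WF\|_F^2/8$. ∎

Call an operator $\Gamma$ on $\mathbb R^{J\times T}$ *admissible* if $\Gamma\Gamma^\top\preceq2I$ and each of the $J$ diagonal blocks of $\Gamma\Gamma^\top$, one per row, equals $I_T$. Let $Z_s$ be a standard Brownian motion in $\mathbb R^{J\times T}$. If $dW_s=\Gamma_s\,dZ_s$ with predictable admissible $\Gamma_s$, then each row of $W_s-W_0$ is a standard Brownian motion, by Lévy's characterization.

**Lemma III.3.** *On the open set $\{\rho<1/100\}$, there is a smooth family of admissible operators $\Gamma(W)$ such that $\Gamma(W)^\top(WF)=0$ for every real symmetric Toeplitz matrix $F$.*

The passage from Lemma III.2 to Lemma III.3 is a block form of the coherence argument of Saunderson, Chandrasekaran, Parrilo and Willsky [15, Thm. 4.2 and Sec. 5]. We prove it in the appendix, together with the next lemma. From now on, $\delta=1/600$.

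**Lemma III.4.** *There are absolute constants $C_1,c_1>0$ with the following property. Let $J\ge C_1\log T$ and $dW_s=\Gamma_s\,dZ_s$ with predictable admissible $\Gamma_s$. Suppose that $W_0=V$ is deterministic and that $\|V\phi\|^2\le2J$ on $\mathcal U$. Then, with probability at least $1-e^{-c_1J}$, for all $s\le3$ and $\phi\in\mathcal U$,*
$$
\big|\|W_s\phi\|^2-\|V\phi\|^2-Js\big|\le\delta J,\qquad\|(W_s-V)\phi\|_\infty^2\le\delta J.\tag{3}
$$

### B. Construction of the coupling

*Proof of Theorem III.1.* Let $\mathcal G=\{\rho\le\delta\}$. This compact set is nonempty, by Lemma III.4 with $V=0$, $\Gamma_s=I$ and $s=1$.

*One step.* Given $V\in\mathcal G$, solve
$$
dW_s=\Gamma\big(W_s/\sqrt{1+s}\big)\,dZ_s,\qquad W_0=V,
$$
up to the first time $\tau$ at which $\rho(W_s/\sqrt{1+s})=5\delta$. After $\tau$, use $dW_s=dZ_s$. The coefficient is smooth near the compact set $\{\rho\le5\delta\}$, so the solution exists and its law depends measurably on $V$. Put $V'=W_3/2$. Row $j$ of $V'$ has law $\mathcal N(V_j/2,\frac34I)$.

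On the event (3), we have $\rho(W_s/\sqrt{1+s})\le4\delta/(1+s)$ for all $s\le3$. Hence $\tau>3$ and $V'\in\mathcal G$.

Next, $\|We_\theta\|^2=\langle W,WF_\theta\rangle$ for the symmetric Toeplitz matrix $F_\theta=(T^{-1}\cos((t-t')\theta))$, which has trace one. Itô's formula gives
$$
d\|W_se_\theta\|^2=2\langle W_sF_\theta,dW_s\rangle+J\,ds .
$$
By Lemma III.3, the first term vanishes before $\tau$. Thus, with probability at least $1-e^{-c_1J}$,
$$
V'\in\mathcal G\qquad\text{and}\qquad S_{V'}-1=\tfrac14(S_V-1).\tag{4}
$$

*A starting point.* Let $V^{(0)}$ minimize $\|S_V-1\|_\infty$ over $\mathcal G$. Since (4) has positive probability, the minimum is zero. In particular, $\|V^{(0)}\|_F^2=JT$.

*Iteration.* Apply the step $J$ times, starting from $V^{(0)}$ and using fresh noise each time. Whenever a step starts outside $\mathcal G$, use $dW_s=dZ_s$ throughout that step. The result $V^{(J)}$ satisfies $S_{V^{(J)}}\equiv1$ with probability at least $1-Je^{-c_1J}$.

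Conditionally on the past, each row of $V^{(i+1)}-V^{(i)}/2$ has law $\mathcal N(0,\frac34I)$. So row $j$ of $V^{(J)}$ has exactly the law
$$
\mathcal N\big(2^{-J}V^{(0)}_j,\ (1-4^{-J})I\big).
$$
Its relative entropy with respect to $\mathcal N(0,I)$ is at most $4^{-J}JT$. By Pinsker's inequality, the total variation distance is at most $2^{-J}\sqrt{JT}$.

Finally, replace each row by a standard Gaussian vector through a maximal coupling. This gives a coupled Gaussian filterbank $W$ with
$$
\mathbb P[S_W\not\equiv1]\le Je^{-c_1J}+2^{-J}J\sqrt{JT}\le e^{-cJ},
$$
provided that $C$ is large and $c$ is small. ∎

The sensitivity to autocorrelated inputs found in [1] is thereby reduced to an exponentially small term.

**Corollary III.5.** *For this filterbank and every unit signal $x$ of any length $N\ge T$, we have $\mathbb E\|\Phi x\|^2=1$ and $\mathbb V[\|\Phi x\|^2]\le8e^{-cJ/2}$.*

*Proof.* The quadratic form $w\mapsto\|x*w\|^2$ has trace $T$. Diagonalizing it writes $\|\Phi x\|^2$ as a convex combination of possibly dependent $\chi^2(1)$ variables. Hence the mean is one and $\mathbb E(\|\Phi x\|^2-1)^4\le60$. Apply the Cauchy–Schwarz inequality on the event that $\Phi$ is not Parseval. ∎

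## IV. The Optimal Condition Number

**Theorem IV.1.** *Let $T\to\infty$ and $J/\log T\to\gamma\in(0,\infty)$. There are coupled Gaussian filterbanks such that, with probability tending to one,*
$$
1-o(1)\le S_W(\theta)\le\max(1,1/\gamma)+o(1)\qquad\text{for all }\theta .
$$
*Together with Proposition II.1, this gives $\kappa\to\max(1,1/\gamma)$ in probability for every choice of $N\ge T$, and no coupling does better.*

### A. Repairing rare frequencies

We start from independent filters and visit the frequencies in order. At an atypical frequency, we keep the large Fourier coefficients and replace the others so as to compensate for them. One randomly chosen filter then absorbs the resulting error in distribution.

*Proof.* Throughout, $T$ is large, implied constants may depend on $\gamma$, and $\langle x,y\rangle=x^*y$. Set
$$
m=J^2,\quad R=J^{1/4},\quad r=J^{3/8},\quad M=\lfloor J^{1/3}\rfloor,\quad q=\lfloor J^{3/5}\rfloor,
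$$
$$
\eta=J^{-1/4},\qquad\Lambda=(1+2\eta)\log T,\qquad\beta=\min(1,J/\Lambda).
$$
Fix orthogonal vectors $b_1,\dots,b_M\in\mathbb C^J$ with unimodular entries, such as columns of the Fourier matrix.

We specify $W$ through $z_k=We_{2\pi k/T}\in\mathbb C^J$, where $k\in\mathbb Z_T$ and $z_{-k}=\overline{z_k}$. Let $g_k$ be the corresponding vectors for a matrix with independent standard Gaussian entries, and let $n=\lfloor(T-1)/2\rfloor$. The entries of $g_1,\dots,g_n$ are independent with density $\varphi(v)=\pi^{-1}e^{-|v|^2}$.

Put $z_0=g_0$ and, for even $T$, $z_{T/2}=g_{T/2}$. The rows of $W$ will be standard Gaussian if, for $k=1,\dots,n$, each entry of $z_k$ has density $\varphi$ conditionally on all earlier randomness.

*Step 1: irregular frequencies.* Call $k\in\{1,\dots,n\}$ *regular* if $|\|g_k\|^2-J|\le r\sqrt J$ and the projection of $g_k$ onto each of the following subspaces has norm at most $r$:

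- the span of $b_1,\dots,b_M$;
- each line $\mathbb Cg_l$ with $\max(1,k-m)\le l<k$;
- each coordinate subspace of dimension $q$.

For a fixed subspace of dimension at most $q$, Chernoff's bound gives failure probability at most $2^qe^{-r^2/2}$. There are at most $1+m+J^q$ subspaces. The norm condition fails with probability $e^{-\Omega(r^2)}$. So, conditionally on the past, $k$ is irregular with probability at most $p=\exp(-c_2J^{3/4})$, for some $c_2>0$.

Split the irregular indices into *clusters* by cutting at every gap larger than $m$. For irregular $k$, obtain $h_k$ from $g_k$ by setting all entries of modulus at most $R$ to zero. For regular $k$, put $h_k=0$.

*Step 2: compensation.* Let $k$ be irregular, and let $k_1<\dots<k_i=k$ be the members of its cluster so far. Let $H$ be the Gram matrix of $h_{k_1},\dots,h_{k_i}$. If $i>M$ or $\operatorname{Tr}H\ge\Lambda$, put $y_k=0$.

Otherwise, $I-\beta H/J$ is positive definite. Write it as $X^*X$, with $X$ upper triangular and with positive diagonal, and put $y_k=\sum_{a\le i}X_{ai}b_a$. These Cholesky factors are nested as the cluster grows. Hence
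$$
\langle y_l,y_{l'}\rangle=J\delta_{ll'}-\beta\langle h_l,h_{l'}\rangle\qquad\text{for }l,l'\in\{k_1,\dots,k_i\}.\tag{5}
$$
The columns of $X$ have norm at most one, so $\|y_k\|\le\sqrt J$ and $\|y_k\|_\infty\le\sqrt M$.

For regular $k$, let $z_k'=g_k$. For irregular $k$, let
$$
z'_k[j]=\begin{cases}g_k[j],&|g_k[j]|>R,\\ y_k[j]+u_k[j],&|g_k[j]|\le R,\end{cases}
$$
where the $u_k[j]$ are fresh uniform samples from the complex disc of radius $1/J$.

*Step 3: exact marginals.* Let $\mathbb D=\{|v|\le R\}$. Since $\sqrt M+1/J\le R$, the entry $z_k'[j]$ lies in $\mathbb D$ exactly when $g_k[j]$ does. Its conditional density $\varphi_j$, given the past, equals $\varphi$ outside $\mathbb D$. On $\mathbb D$, it is at most $\varphi+pJ^2$.

Since $pJ^3\le\pi^{-1}e^{-R^2}$, the function
$$
\tilde\varphi_j=J\varphi-(J-1)\varphi_j
$$
is nonnegative on $\mathbb D$, where it has the same mass as $\varphi$. Choose $j_*\in\{1,\dots,J\}$ uniformly and independently. If $z_k'[j_*]\in\mathbb D$, replace this one entry by a fresh sample with density proportional to $\tilde\varphi_{j_*}\mathbf 1_{\mathbb D}$. Call the resulting vector $z_k$.

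On $\mathbb D$, the conditional density of $z_k[j]$ is $(1-1/J)\varphi_j+\tilde\varphi_j/J=\varphi$. Thus $W$ defines a coupled Gaussian filterbank.

*Step 4: a likely event.* With probability tending to one, the following three statements hold.

(a) *Every interval of at most $J^3$ indices in $\{1,\dots,n\}$ satisfies $\sum_k\|h_k\|^2<\Lambda$.* A standard exponential variable $Y$ satisfies
$$
\mathbb E\exp\big((1-\eta)Y\mathbf 1_{Y>R^2}\big)\le1+\eta^{-1}e^{-\eta R^2}=1+J^{1/4}e^{-J^{1/4}} .
$$
The product of $J^4$ such factors is at most $2$. Markov's inequality and a union bound over the intervals of length $J^3$ give failure probability at most $2Te^{-(1-\eta)\Lambda}\to0$.

(b) *Every cluster has at most $M$ members.* The failure probability is at most $Tm^Mp^{M+1}$. This tends to zero because $MJ^{3/4}\gg\log T$.

(c) *All indices in $\{1,\dots,n\}$ within distance $m$ of $0$ or $T/2$ are regular. Moreover, $|\langle g_k,g_l\rangle-J\delta_{kl}|\le r\sqrt J$ for all $k,l\in\mathbb Z_T$ within that distance of $0$ or $T/2$.* Each inner product is a sum of $J$ independent subexponential variables with mean $\delta_{kl}$. So the failure probability is $O(mp)+O(m^2)e^{-\Omega(r^2)}$.

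Assume (a)–(c). Each cluster then spans at most $J^3$ indices, so (5) holds on every cluster. We claim that
$$
\langle z_k,z_l\rangle=J\delta_{kl}+(1-\beta)\langle h_k,h_l\rangle+O(J^{11/12})\tag{6}
$$
whenever $1\le k,l\le n$ and $|k-l|\le m$.

By (a), $h_k$ has norm $O(\sqrt J)$ and at most $\Lambda/R^2=O(\sqrt J)\le q$ nonzero entries. The restriction of any $y_l$ to those entries has norm $O(J^{5/12})$. Up to an error of norm $O(J^{5/12})$, the vector $z_k$ therefore equals $g_k$ if $k$ is regular, and $h_k+y_k$ otherwise. All these vectors have norm $O(\sqrt J)$. There are three cases.

- If both indices are regular, (6) follows from the norm condition and the condition on lines.
- If only $k$ is regular, the other two subspace conditions give $|\langle g_k,h_l+y_l\rangle|\le r(\|h_l\|+\|y_l\|)=O(J^{7/8})$.
- If both are irregular, they lie in the same cluster. Then (6) follows from (5) and $\langle h_k,y_l\rangle=O(J^{11/12})$.

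*Step 5: all frequencies.* Let $\theta\in[0,\pi]\cap2\pi\mathbb Z/T^2$, and expand $e_\theta=\sum_k\alpha_ke_{2\pi k/T}$. Let $K$ consist of the indices within cyclic distance $m/2$ of $T\theta/2\pi$. By orthonormality and (1),
$$
\sum_k|\alpha_k|^2=1,\qquad\sum_{k\notin K}|\alpha_k|^2=O(1/m),\qquad\sum_{k\in K}|\alpha_k|=O(\log m).
$$
Each row of $W$ is standard Gaussian. A union bound over the rows and these values of $\theta$ shows that, with probability tending to one, all of them satisfy
$$
\Big\|\sum_{k\notin K}\alpha_kz_k\Big\|^2=O\Big(\frac{J\log T}{m}\Big)=O(1).
$$
If $K\subset\{1,\dots,n\}$, then (6) gives
$$
\Big\|\sum_{k\in K}\alpha_kz_k\Big\|^2=J+(1-\beta)\Big\|\sum_{k\in K}\alpha_kh_k\Big\|^2+O(J^{11/12}\log^2J).
$$
By (a) and the Cauchy–Schwarz inequality, the middle term lies in $[0,(1-\beta)\Lambda]$. If $K\not\subset\{1,\dots,n\}$, then $K$ lies within distance $m$ of $0$ or $T/2$. In that case (c) implies $\|z_k-g_k\|\le2R$ on $K$, and it gives the same estimate without the middle term.

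Since $J+(1-\beta)\Lambda=\max(J,\Lambda)$, the claimed bounds hold at these values of $\theta$. Finally, $S_W$ is an even trigonometric polynomial of degree less than $T$. Bernstein's inequality $\|S_W'\|_\infty\le T\|S_W\|_\infty$ extends the bounds to all $\theta$. ∎

### B. Comparison with independent filters

For independent filters and $N=T$, the values $S_W(2\pi k/T)$ with $1\le k\le n$ are independent means of $J$ standard exponential variables. Cramér's theorem then gives $\kappa\to u_+/u_-$, where $u_-<1<u_+$ solve $u-1-\log u=1/\gamma$. The table compares this limit with Theorem IV.1. The column $J=\log_2T$ is the scaling plotted in [1].

| $J$ | $\frac12\log T$ | $\log T$ | $\log_2T$ | $4\log T$ |
|---|---|---|---|---|
| Independent filters, $N=T$ | 85.9 | 19.8 | 11.5 | 4.2 |
| Optimal coupling, any $N\ge T$ | 2 | 1 | 1 | 1 |

## V. Conclusion

The instability of Gaussian filterbanks has two separate causes. The law of a single filter forces $\kappa\ge(1-o(1))\log T/J$. In the logarithmic regime, all further ill-conditioning is due to independence and can be removed by coupling. With a constant factor more than $\log T$ filters, the layer can even be made exactly Parseval.

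Our results concern existence, and the constant $C$ from our proof is far too large for practical layer sizes. We do not know whether $J=(1+\varepsilon)\log T$ already permits an exact Parseval frame for all $N$, as it does for $N=T$. The optimal condition number for $J=o(\log T)$ and the effect of these couplings on training also remain open.

## Appendix

*Proof of Lemma III.3.* Let $\Pi$ be the orthogonal projection onto $\{WF:F\text{ real symmetric Toeplitz}\}$, and let $P_j$ be the projection onto row $j$. By Lemma III.2, the map $F\mapsto WF$ is injective, so $\Pi$ depends smoothly on $W$. The same lemma gives $\|P_j\Pi P_j\|=\|P_j\Pi\|^2\le1/8$.

For symmetric block diagonal operators $D$, define
$$
\mathcal T(D)=\sum_jP_j(I-\Pi)D(I-\Pi)P_j .
$$
Block $j$ of $\mathcal T(D)-D$ equals
$$
-P_j\Pi P_jD-DP_j\Pi P_j+P_j\Pi D\Pi P_j ,
$$
so $\|\mathcal T(D)-D\|\le\frac38\|D\|$ in operator norm. By the Neumann series, $D=\mathcal T^{-1}(I)$ exists, depends smoothly on $W$, and satisfies $\|D-I\|\le\frac35$.

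Set $\Gamma=(I-\Pi)D^{1/2}$. Then $\Gamma\Gamma^\top\preceq2I$, its diagonal blocks are identities, and $\Gamma^\top\Pi=0$. ∎

*Proof of Lemma III.4.* Fix $\phi\in\mathcal U$. Since the rows of $W_s-V$ are standard Brownian motions,
$$
Y_s(\phi)=\|W_s\phi\|^2-\|V\phi\|^2-Js\|\phi\|^2
$$
is a martingale. The gradient of $W\mapsto\|W\phi\|^2$ has norm at most $2\|W\phi\|$. Hence admissibility gives $d\langle Y\rangle_s\le8\|W_s\phi\|^2ds$.

For $s\le3$, and until $|Y_s|$ reaches $\delta J/4$, we have $\|W_s\phi\|^2\le6J$ and thus $\langle Y\rangle_s\le144J$. The exponential martingale inequality yields
$$
\mathbb P\Big[\sup_{s\le3}|Y_s(\phi)|\ge\delta J/4\Big]\le2e^{-\delta^2J/4608}.
$$
Applied to the real and imaginary parts of each entry, it also yields
$$
\mathbb P\Big[\sup_{s\le3}\|(W_s-V)\phi\|_\infty\ge\sqrt{\delta J}/4\Big]\le4Je^{-\delta J/192}.
$$

Take a union bound over $\phi=(\psi[t]e^{-it\theta})_t$, where $\theta\in2\pi\mathbb Z/(8T)$ and $\psi$ ranges over a $\frac14$-net of the unit sphere of $\mathcal E$. We need at most $8T\cdot9^{2d}=T^{O(1)}$ such vectors. The total failure probability is therefore at most $e^{-c_1J}$ when $J\ge C_1\log T$.

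For fixed $\psi$, both $Y_s(\phi)$ and the entries of $(W_s-V)\phi$ are trigonometric polynomials in $\theta$ of degree less than $T$. By Bernstein's inequality, passing to all $\theta$ costs a factor of at most $(1-\pi/8)^{-1}<2$. For fixed $\theta$, they are respectively a Hermitian form and linear forms in $\psi$. Passing from the net to the sphere costs a further factor of at most $2$. This proves (3). ∎
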